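\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\ev}{^{\mathrm{e}}}
\newcommand{\od}{^{\mathrm{o}}}

\title{A short proof of semi-global exponential stability for a 1D wave equation with a nonmonotone distributed damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with the equation $z_{tt}=z_{xx}-\sigma(a(x)z_t)$ on $(0,1)$ with Dirichlet conditions. The coefficient $a\ge0$ is measurable, bounded and not almost everywhere zero. The function $\sigma$ is odd and locally Lipschitz, with $s\sigma(s)>0$ for $s\neq0$ and $\sigma'(0)>0$. By a theorem of Marx, Chitour and Prieur, the solutions issued from a bounded subset of $W_0^{1,\infty}\times L^\infty$ decay exponentially in $W_0^{1,p}\times L^p$ for $2\le p<\infty$. We give a short, self-contained proof, based on positivity and Doeblin's argument. It uses no Lyapunov functional, no interpolation theorem and no earlier stability result. For the same initial data it covers all $p\in[1,\infty]$, with constants independent of $p$.
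\end{abstract}

\noindent\textbf{Keywords:} 1D wave equation, nonmonotone damping, Doeblin condition.

\section{Introduction}

The subject of this paper is the decay of a vibrating string whose damping has the sign of the velocity but need not increase with it. Such a term arises when a feedback acts through a saturating or imperfectly known actuator. Since the flow need not be a contraction, the usual nonlinear semigroup methods do not apply. Early results in this setting are the strong convergence theorem of \citet{Feireisl} and the decay estimates of \citet{MV} for a particular class of dampings.

For a general nonmonotone damping, \citet[Theorem~2]{MCP} obtain semi-global exponential stability in $W_0^{1,p}\times L^p$, $2\le p<\infty$, for data in $W_0^{1,\infty}\times L^\infty$; see also the longer version by \citet{CMP}. They first bound $z_t$ with the convex functionals of \citet{Haraux}. Following \citet{LCS}, they then regard the trajectory as a solution of a linear time-variant equation. Its decay for $p=2$ is deduced from the known stability of the time-invariant equation, through Datko's theorem and a modified Lyapunov functional. The Riesz--Thorin theorem gives the other exponents.

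The linear part of the problem has since been studied by other methods, for dampings bounded below on an interval. For time-invariant coefficients, \citet{KMJC} use multipliers when $1<p<\infty$, and \citet{Coron} constructs an explicit strict Lyapunov functional when $p=2$. \citet{CN} allow time-variant coefficients and $1<p<\infty$. Combined with the bound on $z_t$, their result gives a second proof of the theorem for such dampings. It rests on an $L^p$ dissipation estimate for regularized solutions, an estimate of translation differences along characteristics, and an inequality of mean oscillation type. It leaves aside $p=1$ and $p=\infty$.

The works closest in spirit to this one concern $p=\infty$. \citet{AAD} use doubly stochastic matrices to study approximate solutions, for data of bounded variation and a monotone damping acting everywhere. \citet{AA} show that the oscillation of the Riemann invariants contracts when the damping is linear, constant and below a threshold.

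Our proof keeps the reflection method and the passage to a linear time-variant equation from \citet{MCP}, and replaces the other steps by one observation. After odd reflection, $u=z_x+z_t$ is a function of mean zero on a circle, and it solves
\[
u_t(t,x)-u_x(t,x)=k(t,x)\bigl(u(t,-x)-u(t,x)\bigr),\qquad k\ge0 .
\]
This equation preserves positivity, constants and the mean, which already gives the bound on $z_t$. Keeping a single term of Duhamel's formula shows that its flow over one period dominates a fixed convolution operator. After a fixed number of periods, the flow therefore dominates $\varepsilon$ times the mean, for some $\varepsilon>0$. Hence it contracts functions of mean zero by the factor $1-\varepsilon$, in all $L^p$ norms at once. The tools are Picard iteration, Jensen's inequality and Fourier series. No energy or observability estimate is needed, and the damping only has to act on a set of positive measure.

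These ideas have classical sources. The link between the damped string and a particle that reverses direction at random is due to \citet{Goldstein} and \citet{Kac}. Turning a lower bound into a contraction is Doeblin's argument; see \citet[Section~2]{CM}. Lower bounds of this kind are drawn from Duhamel's formula for kinetic equations by \citet{CCEY} and, with a degenerate jump rate, by \citet{EM}. The convergence of convolution powers on a circle goes back at least to \citet{Levy}. The contribution here is their application to the damped wave equation. None of the results of these papers is used below.

Section~\ref{sec:main} states the results, Section~\ref{sec:proof} proves them, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:linear} contains the positivity argument for the linear equation.

\medskip
\noindent\textbf{Notation:} The circle $\T=\R/2\mathbb{Z}$ carries the probability measure $dx/2$. For a function $f$ on $\T$, we write $\|f\|_p$ for its $L^p$ norm and $\mean{f}$ for its mean. We set $\tau_tf(x)=f(x+t)$ and $\check f(x)=f(-x)$. The even and odd parts of $f$ are $f\ev=(f+\check f)/2$ and $f\od=(f-\check f)/2$. These operations act on the space variable only. Inequalities between functions hold almost everywhere. A linear operator is \emph{positive} if it maps nonnegative functions to nonnegative functions.

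\section{Main results}\label{sec:main}

We consider the system
\begin{equation}\label{eq:wave}
\left\{
\begin{aligned}
&z_{tt}=z_{xx}-\sigma(a(x)z_t), && t>0,\ 0<x<1,\\
&z(t,0)=z(t,1)=0, && t\ge0,\\
&z(0,\cdot)=z_0,\quad z_t(0,\cdot)=z_1.
\end{aligned}
\right.
\end{equation}
Throughout, $a:[0,1]\to[0,a_\infty]$ is measurable, $a_\infty$ is a positive constant, and $\sigma$ belongs to the following class, taken from \citet{MCP}.

\begin{definition}[Scalar nonlinear damping]\label{def:damping}
A \emph{scalar damping} is an odd, locally Lipschitz function $\sigma:\R\to\R$ such that $s\sigma(s)>0$ for $s\ne0$, and such that $\sigma'(0)$ exists and is positive.
\end{definition}

\begin{example}
The saturation $s\mapsto\max(-1,\min(s,1))$ is a scalar damping. So is the nonmonotone function $s\mapsto s/(1+s^2)$.
\end{example}

For $p\in[1,\infty]$, let $H_p=W_0^{1,p}(0,1)\times L^p(0,1)$, where the subscript $0$ means vanishing at both endpoints. Its norm is
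\[
\|(z_0,z_1)\|_{H_p}=\|z_0'\|_{L^p(0,1)}+\|z_1\|_{L^p(0,1)} .
\]
A \emph{solution} of \eqref{eq:wave} is a function $z$, Lipschitz on $[0,T]\times[0,1]$ for every $T$, which satisfies the equation in the sense of distributions, together with the boundary and initial conditions. We shall see that the equation and the boundary conditions make $t\mapsto(z,z_t)(t)$ continuous in $H_2$, so the initial conditions are meaningful.

\begin{theorem}[Well-posedness]\label{thm:wp}
For every $(z_0,z_1)\in H_\infty$, system \eqref{eq:wave} has a unique solution. For all $t\ge0$,
\begin{equation}\label{eq:bound}
\bigl\|\,|z_x(t)|+|z_t(t)|\,\bigr\|_{L^\infty(0,1)}\le\bigl\|\,|z_0'|+|z_1|\,\bigr\|_{L^\infty(0,1)} .
\end{equation}
\end{theorem}

\begin{theorem}[Semi-global exponential stability]\label{thm:as}
Assume that $\int_0^1a>0$, and let $R>0$. There is $\beta>0$, depending only on $R$, $a$ and $\sigma$, such that every solution of \eqref{eq:wave} with $\|(z_0,z_1)\|_{H_\infty}\le R$ satisfies
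\[
\|(z,z_t)(t)\|_{H_p}\le4e^{-\beta t}\,\|(z_0,z_1)\|_{H_p}\qquad\text{for all }t\ge0,\ p\in[1,\infty].
\]
\end{theorem}

Theorem~2 of \citet{MCP} is the case $2\le p<\infty$, with a constant $K(R)$ in place of $4$. The condition $\int_0^1a>0$ is left implicit there. It is necessary, since all solutions are periodic in time when $a=0$ almost everywhere. Remark~\ref{rem:bound} compares \eqref{eq:bound} with the bound in their Theorem~1.

\section{Proof of the main results}\label{sec:proof}

We recall how transport equations on $\T$ are solved. If $h\in L^1_{\mathrm{loc}}(\R_+;L^2(\T))$, the equation $u_t-u_x=h$ reads $\partial_t(\tau_{-t}u)=\tau_{-t}h$. Its solutions in $L^1_{\mathrm{loc}}(\R_+;L^2(\T))$ are therefore continuous in time, and are characterized by Duhamel's formula
\begin{equation}\label{eq:duhamel}
u(t)=\tau_tu(0)+\int_0^t\tau_{t-s}h(s)\,ds .
\end{equation}
Suppose now that $h(t)=F(t,u(t))$, where $F:\R_+\times L^2(\T)\to L^2(\T)$ is measurable in $t$, globally Lipschitz in $u$ uniformly in $t$, and zero at $u=0$. By the Cauchy--Lipschitz theorem, each $u(0)\in L^2(\T)$ gives exactly one solution on every interval $[0,T]$. This solution is the limit of the Picard iterates of \eqref{eq:duhamel} started from $0$.

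\subsection{Proof of Theorem \ref{thm:wp}}\label{sec:wp}

\textbf{First step: an equation on the circle.} Extend $z,z_0,z_1$ to odd functions on $\T$, and $a$ to an even one. We claim that the formulas
\begin{equation}\label{eq:u}
u=z_x+z_t,\qquad z_x=u\ev,\qquad z_t=u\od
\end{equation}
match the solutions of \eqref{eq:wave} with the locally bounded solutions on $\R_+\times\T$ of
\begin{equation}\label{eq:circle}
u_t-u_x=-\sigma(au\od),\qquad u(0)=z_0'+z_1 .
\end{equation}

Let $z$ solve \eqref{eq:wave}. Its extension is locally Lipschitz by the boundary conditions. On $(0,\infty)\times\T$, the identity $\iint\bigl(z_x\varphi_x-z_t\varphi_t+\sigma(az_t)\varphi\bigr)=0$ holds for even test functions $\varphi$ by parity. It also holds for odd ones: they vanish at $x=0$ and $x=1$, so their restrictions are $H^1$ limits of test functions on $(0,\infty)\times(0,1)$. Hence $u=z_x+z_t$ satisfies $u_t-u_x=z_{tt}-z_{xx}=-\sigma(az_t)$ on $\T$, and in particular $u\in C(\R_+;L^2(\T))$. As $z_x$ is even and $z_t$ is odd, \eqref{eq:u} and \eqref{eq:circle} follow.

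Conversely, the even and odd parts of \eqref{eq:circle} are $\partial_tu\ev=\partial_xu\od$ and $\partial_tu\od=\partial_xu\ev-\sigma(au\od)$. By the first, $z(t)=z_0+\int_0^tu\od(s)\,ds$ satisfies \eqref{eq:u}. By the second, it solves the wave equation. Being continuous, odd and $2$-periodic, it vanishes at $x=0$ and $x=1$. This proves the claim.

\medskip
\noindent\textbf{Second step: existence, bound and uniqueness.} Let $R>0$ satisfy $\|(z_0,z_1)\|_{H_\infty}\le R$, and put $M=a_\infty R$. By Definition~\ref{def:damping}, $\sigma(s)/s$ extends to an even, continuous, positive function $d$ on $\R$. Let $d_0>0$ and $d_1$ be its minimum and maximum on $[0,M]$. The function
\[
\sigma_M(s)=s\,d_M(s),\qquad d_M(s)=d\bigl(\min(|s|,M)\bigr),
\]
is globally Lipschitz and equals $\sigma$ on $[-M,M]$. Let $u$ be the solution of \eqref{eq:circle} with $\sigma_M$ in place of $\sigma$. Then
\begin{equation}\label{eq:frozen}
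u_t-u_x=k\,(\check u-u),\qquad k:=\tfrac12\,a\,d_M(au\od),\qquad \tfrac12d_0\,a\le k\le\tfrac12d_1a_\infty ,
\end{equation}
and $k$ is even in $x$. Theorem~\ref{thm:linear}(i) in the appendix gives $\|u(t)\|_\infty\le\|u(0)\|_\infty\le R$. Thus $|au\od|\le M$, and $u$ solves \eqref{eq:circle} itself. The same inequality is \eqref{eq:bound}, because $\max(|u|,|\check u|)=|z_x|+|z_t|$.

Finally, two bounded solutions of \eqref{eq:circle} on $[0,T]\times\T$ both solve the equation with $\sigma_{M'}$ for $M'$ large enough, so they coincide. \qed

\subsection{Proof of Theorem \ref{thm:as}}

We keep the notation of Section~\ref{sec:wp}. The bounds on $k$ in \eqref{eq:frozen} depend only on $R$, $a$ and $\sigma$. Moreover $\mean{u(0)}=0$, since $z_0$ is periodic and $z_1$ is odd. Theorem~\ref{thm:linear}(ii) therefore gives $\|u(t)\|_p\le2e^{-\beta t}\|u(0)\|_p$ for all $p\in[1,\infty]$, with $\beta=\beta(R,a,\sigma)>0$. An even or odd function has the same norm in $L^p(\T)$ as in $L^p(0,1)$, so
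\[
\|(z,z_t)(t)\|_{H_p}=\|u\ev(t)\|_p+\|u\od(t)\|_p\le2\|u(t)\|_p\le4e^{-\beta t}\|u(0)\|_p\le4e^{-\beta t}\|(z_0,z_1)\|_{H_p}.
\]
This is the required estimate. \qed

\begin{remark}
Some formulas of \citet{MCP} use the damping $\sqrt a\,\sigma(\sqrt a\,z_t)$, and \citet{CMP} use $a\,\sigma(z_t)$. Both theorems hold for these models with the same proof. Take $M=\sqrt{a_\infty}\,R$ and $k=\frac12a\,d_M(\sqrt a\,u\od)$ in the first case, and $M=R$ and $k=\frac12a\,d_M(u\od)$ in the second.
\end{remark}

\begin{remark}\label{rem:bound}
By \eqref{eq:bound}, each of $\|z_x(t)\|_\infty$ and $\|z_t(t)\|_\infty$ is at most $2\max(\|z_0'\|_\infty,\|z_1\|_\infty)$. This is the estimate derived in the proof of Theorem~1 of \citet{MCP}. Their statement gives the same bound for the sum of the two norms, and for the sum the constant $2$ is too small. Indeed, take $z_0=\min(x,1-x)$ and $z_1=-1$. By \eqref{eq:duhamel}, for small $t>0$ one has $z_t=-2+O(t)$ when $|x-\frac12|<t$, and $z_x=1+O(t)$ when $t<x<\frac12-t$. The value of this constant has no effect on the stability theorem.
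\end{remark}

\section{Conclusion}\label{sec:conclusion}

For data in $H_\infty$ and $\int_0^1a>0$, global existence and semi-global exponential stability of \eqref{eq:wave} in every $H_p$ norm follow from the positivity of one transport equation. The decay rate can be read from \eqref{eq:beta} below. It is not meant to be sharp, since most of Duhamel's formula is discarded. The method depends on the factorization of the wave operator in one dimension and gives no information in higher dimensions.

\appendix
\section{Exponential decay for a linear time-variant transport equation}\label{sec:linear}

Let $a$ be as in Section~\ref{sec:main}, extended evenly to $\T$, and let $m,L>0$. Consider
\begin{equation}\label{eq:linear}
u_t-u_x=k\,(\check u-u)\quad\text{on }\R_+\times\T,\qquad u(0)=f,
\end{equation}
where
\begin{equation}\label{eq:k}
k\text{ is measurable, even in }x,\text{ and}\quad m\,a(x)\le k(t,x)\le L .
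\end{equation}
For $f\in L^2(\T)$ there is a unique solution $u(t)=W(t)f$, and $W(t)$ is linear. Assumption \eqref{eq:k} is invariant under forward time shifts, so any estimate proved from time $0$ also holds from any later time.

\begin{theorem}\label{thm:linear}
Assume \eqref{eq:k}, and let $f\in L^\infty(\T)$ and $p\in[1,\infty]$.
\begin{itemize}
\item[(i)] The function $t\mapsto\|u(t)\|_p$ is nonincreasing.
\item[(ii)] If $\int_0^1a>0$ and $\mean{f}=0$, then $\|u(t)\|_p\le2e^{-\beta t}\|f\|_p$ for all $t\ge0$, where $\beta>0$ depends only on $a$, $m$ and $L$.
\end{itemize}
\end{theorem}

We use Jensen's inequality in the following standard form.

\begin{lemma}\label{lem:jensen}
Let $P$ be a positive linear operator on $L^2(\T)$ and let $\theta>0$. If $P1=\theta$ and $\mean{Pf}=\theta\mean{f}$ for all $f$, then $\|Pf\|_p\le\theta\|f\|_p$ for all $f\in L^\infty(\T)$ and $p\in[1,\infty]$.
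\end{lemma}

\begin{proof}
We may take $\theta=1$. For $p=\infty$, apply $P$ to $-\|f\|_\infty\le f\le\|f\|_\infty$. For $p<\infty$, write $|s|^p=\sup_j\ell_j(s)$ with countably many affine functions $\ell_j$. Then $\ell_j(Pf)=P(\ell_j(f))\le P(|f|^p)$, so $|Pf|^p\le P(|f|^p)$. Now take means.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
\textbf{First step: positivity.} Constants solve \eqref{eq:linear}, so $W(t)1=1$. The right-hand side of \eqref{eq:linear} is odd, so $\mean{W(t)f}=\mean{f}$ by \eqref{eq:duhamel}. The function $v=e^{Lt}u$ solves $v_t-v_x=(L-k)v+k\check v$, that is,
\begin{equation}\label{eq:v}
v(t)=\tau_tf+\int_0^t\tau_{t-s}\bigl[(L-k)v+k\check v\bigr](s)\,ds .
\end{equation}
Both $L-k$ and $k$ are nonnegative. If $f\ge0$, all Picard iterates of \eqref{eq:v} are therefore nonnegative, and so is $v$. Hence $W(t)$ is positive, and Lemma~\ref{lem:jensen} proves (i).

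\medskip
\noindent\textbf{Second step: a lower bound.} Let $f\ge0$. By \eqref{eq:v}, $v(s,y)\ge f(y+s)$. Take $t=2$ in \eqref{eq:v}, keep only the term $k\check v$, and insert this bound. Since $a$ is even and all functions are $2$-periodic in space, the substitution $r=s-x$ gives
\begin{align*}
v(2,x)&\ge m\int_0^2a(x-s)\,v(s,s-x)\,ds\\
&\ge m\int_0^2a(s-x)\,f(2s-x)\,ds=m\int_0^2a(r)\,f(x+2r)\,dr .
\end{align*}
Thus $u(2)\ge me^{-2L}Qf$, where $Qf(x):=\int_0^1a(r)f(x+2r)\,dr$. As $Q$ is positive, iteration gives
\begin{equation}\label{eq:iterate}
u(2N)\ge(me^{-2L})^N\,Q^Nf\qquad\text{for every integer }N\ge1 .
\end{equation}

The operator $Q$ multiplies $e^{i\pi nx}$ by $c_n=\int_0^1a(r)e^{2i\pi nr}\,dr$. Assume that $c_0=\int_0^1a>0$. For $n\ne0$ we have $|c_n|<c_0$, because $e^{2i\pi nr}$ is not constant on any set of positive measure. Also $\sum|c_n|^2<\infty$ by Bessel's inequality. By dominated convergence, we can fix $N\ge1$, depending only on $a$, such that $\sum_{n\ne0}|c_n/c_0|^N\le\frac12$. Since $f\ge0$, its Fourier coefficients satisfy $|\hat f(n)|\le\hat f(0)=\mean{f}$. Hence
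\[
Q^Nf(x)=\sum_{n\in\mathbb{Z}}c_n^N\hat f(n)e^{i\pi nx}\ge\Bigl(c_0^N-\sum_{n\ne0}|c_n|^N\Bigr)\mean{f}\ge\tfrac12c_0^N\mean{f}.
\]
With \eqref{eq:iterate}, this yields
\begin{equation}\label{eq:doeblin}
W(2N)f\ge\varepsilon\mean{f}\quad\text{for all }f\ge0,\qquad\varepsilon:=\tfrac12\bigl(mc_0e^{-2L}\bigr)^N .
\end{equation}
Note that $0<\varepsilon\le\frac12$, because $mc_0\le L$.

\medskip
\noindent\textbf{Third step: contraction.} By \eqref{eq:doeblin} and the first step, the operator $Pf=W(2N)f-\varepsilon\mean{f}$ satisfies the assumptions of Lemma~\ref{lem:jensen} with $\theta=1-\varepsilon$. If $f\in L^\infty(\T)$ has mean zero, then $Pf=u(2N)$, so
\[
\|u(2N)\|_p\le(1-\varepsilon)\|f\|_p .
\]
The solution stays bounded and keeps mean zero, so this estimate can be repeated. Together with (i), it gives
\begin{equation}\label{eq:beta}
\|u(t)\|_p\le(1-\varepsilon)^{\frac{t}{2N}-1}\|f\|_p\le2e^{-\beta t}\|f\|_p,\qquad\beta:=\frac{\varepsilon}{2N}.
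\end{equation}
This proves (ii).
\end{proof}

\end{document}
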